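# Sharp laws for the failure modes of out-of-distribution generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can rely on a spurious feature even when the invariant features determine the label. Nagarajan, Andreassen and Neyshabur (2021) traced this behavior to a geometric and a statistical skew in the data. Their geometric bound takes the skew as an empirical input, and is vacuous unless the skew is severe. We derive the failure from the spurious correlation itself. Consider Gaussian invariant features with linear labels, under mild conditions on the covariance and on the scale of the spurious feature. If that feature agrees with the label with probability $p>1/2$, we prove that it contributes at least
$$\frac{\sqrt p-\sqrt{1-p}}{\sqrt p+\sqrt{1-p}}-o(1)$$
to the unit margin of the max-margin classifier. The constant is optimal for every $p$. We also prove the growth of max-margin norms that the earlier work assumed, with the optimal exponent $1/3$. For arbitrary datasets, we determine the optimal form of the geometric bound, and we remove the duplication hypothesis from the statistical bound while making its constant sharp.

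## 1 Introduction

Suppose that the shape of an animal identifies it perfectly, and that the background of a photograph suggests the right answer four times out of five. A learner has no need for the background. Whether it uses the background anyway affects how it will perform once the scenery changes.

Nagarajan et al. (2021) gave two reasons why linear learners do use it. The first is *geometric*. The minority examples, whose background is misleading, can be fitted with a smaller norm than the whole dataset. If the ratio of the two norms is $\tilde\kappa$, their main theorem bounds the spurious weight of the max-margin classifier from below by about $1-2\sqrt{\tilde\kappa}$. The second is *statistical*. Gradient descent acquires a spurious weight early in training, and the relative size of that weight decays only logarithmically.

These results leave three questions open. The smallness of $\tilde\kappa$ is an experimental observation, whose explanation the authors leave to future work. The geometric bound says nothing when the skew is moderate, so it does not tell us whether weak correlations are harmless. Finally, the statistical bound requires both groups to have exactly the same empirical invariant features, and its lower bound stays bounded as $p\to1$ while its upper bound diverges.

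**Our contributions.**

1. For arbitrary datasets, we prove the best possible lower and upper bounds in terms of the earlier norm ratios (Theorem 1). In particular, no positive lower bound follows from $\tilde\kappa$ once $\tilde\kappa\ge1/2$.
2. Our main result passes this barrier (Theorem 2). For Gaussian tasks, the spurious weight obeys a sharp square-root law for **every** $p>1/2$, with no hypothesis on the skew. It covers dimensions $d\ll n$, $d\asymp n$ and $d\gg n$ together. We also prove the sharp bound $\tilde\kappa\le(1-p)^{1/3}+o(1)$.
3. For gradient flow on any separable dataset, we bound the limiting spurious weight from below by half the log-odds of a weighted correlation (Theorem 3). On the datasets of the earlier theorem, this gives the exact limit.

## 2 Related Work

**Spurious correlations and max-margin classifiers.** Sagawa et al. (2020) and Wald et al. (2022) prove failure in overparameterized Gaussian mixtures with noisy invariant features. Kini et al. (2021) give exact asymptotics for mixtures with imbalanced groups.

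The closest later results are those of Puli et al. (2023) and Chaudhuri et al. (2022). Puli et al. use one perfect feature and isotropic noise. They show that the spurious weight exceeds the weight of the perfect feature when the minority has size $k<n/10$, $d\gtrsim k\log n$, and the spurious scale is at least of order $\sqrt{d/k}$. Chaudhuri et al. study spherically symmetric groups and require a gap between the extreme values of the majority and the minority. Their data models and conclusions differ from ours, and neither gives a sharp bound for every fixed $p>1/2$ over general covariances. More recently, Holstege et al. (2026) analyze whitening as a remedy, and LaBonte and Muthukumar (2026) study shortcuts in an XOR model.

**Gaussian comparison.** We use the convex form of Gordon's min-max theorem (Thrampoulidis et al., 2015). Montanari et al. (2019) and Deng et al. (2019) applied it to max-margin classification. Comparing a squared hinge loss with a Gaussian width, and controlling the low-dimensional part by VC theory, follows Zhou et al. (2022). Our condition on hard examples is the generalized unimodality of Olshen and Savage (1970). An exponent $1/3$ caused by examples near the boundary also appears for online learning in Kühn et al. (2026). Our new ingredient is a covariance-free comparison between different pairs of group margins (Lemma 1).

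**Dynamics of gradient descent.** Soudry et al. (2018) prove convergence to the max-margin direction. The first step in our proof of Theorem 3 is the dual convergence argument of Ji and Telgarsky (2021).

## 3 Easy-to-learn tasks

**Notations.** A dataset $S$ has $n$ examples, with invariant features $x_i\in\mathbb R^d$, labels $y_i\in\{\pm1\}$, and spurious feature $Ba_iy_i$, where $B>0$ and $a_i\in\{\pm1\}$. The majority $S_{\rm maj}$ has $a_i=1$, and the minority $S_{\min}$ has $a_i=-1$. Both labels occur, and the invariant features strictly separate them.

The max-margin classifier $\langle w_{\rm inv},x\rangle+w_{\rm sp}x_{\rm sp}+b$ minimizes $\|w_{\rm inv}\|^2+w_{\rm sp}^2$ subject to all margins being at least 1. Write $\hat u=Bw_{\rm sp}$. Flipping the spurious feature of a majority example lowers its margin by $2\hat u$. Define the finite convex function
$$G(u)=\min\{\|v\|:\ \exists b\ \ \forall i,\ \ y_i(\langle v,x_i\rangle+b)\ge1-ua_i\}.$$
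Then
$$\hat u=\arg\min_u\ \big[G(u)^2+u^2/B^2\big].\tag{1}$$

As in Nagarajan et al., $v(S')$ is the least-norm invariant weight vector with margin 1 on $S'$. The vector $\tilde v(S')$ must in addition have margin 0 on $S\setminus S'$. Both allow a bias. Set
$$\kappa=\frac{\|v(S_{\min})\|}{\|v(S)\|},\qquad \tilde\kappa=\frac{\|\tilde v(S_{\min})\|}{\|v(S)\|}=\frac{G(1)}{2G(0)},\qquad \beta=\frac1{B^2\|v(S)\|^2}.$$

### 3.1 Constraints defining Gaussian tasks

Theorems 1 and 3 make no distributional assumption. For Theorem 2, the examples are i.i.d., with invariant feature
$$x=yT\mu+\xi.$$
Here $y$ is a uniform sign, $T>0$, $\xi\sim\mathcal N(0,\Sigma)$, and $\Pr[a=1]=p$. These four variables are independent. We fix $p\in(1/2,1)$, $q=1-p$, the law of $T$, and a constant $C_0\ge1$. The parameters $d,\mu,\Sigma,B$ may vary with $n$.

**Constraint 1 (Fully predictive invariant features).** Some $\theta$ satisfies $\Sigma\theta=0$ and $\langle\theta,\mu\rangle=1$. Moreover $\|\theta\|,\|\mu\|,\|\Sigma\|_{\rm op}^{1/2}\le C_0$.

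Thus $y\langle\theta,x\rangle=T>0$, and $T$ measures how easy an example is.

**Constraint 2 (Hard examples occur).** We have $\mathbb ET^4<\infty$, and $T$ has density $t^{\gamma-1}\varphi(t)$ for some $\gamma>0$ and some bounded nonincreasing $\varphi$.

The main example is $x\sim\mathcal N(0,\Lambda)$ with $y=\operatorname{sgn}\langle\theta,x\rangle$, where $\theta^\top\Lambda\theta=1$ and $\|\theta\|,\|\Lambda\|_{\rm op}$ are bounded. It has $T=|\langle\theta,x\rangle|$, $\mu=\Lambda\theta$, $\Sigma=\Lambda-\mu\mu^\top$ and $\gamma=1$.

**Constraint 3 (Growing effective dimension).** Let $R=(n/\ln^2n)^{1/\gamma}$. For large $n$, the eigenvalues $\lambda_j$ of $\Sigma$ satisfy $D:=\sum_j\min\{1,R^2\lambda_j\}\ge\ln^2n$.

It suffices that $\lceil\ln^2n\rceil$ eigenvalues exceed $R^{-2}$. Flat and power-law spectra therefore qualify whenever $d\ge2\ln^2n$.

**Constraint 4 (Visible spurious feature).** We have $\inf_nB>0$ and $nB^2/\operatorname{tr}\Sigma\to\infty$.

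This holds, for instance, when $B$ is a fixed fraction of $(\mathbb E\|x\|^2)^{1/2}$.

## 4 Failure due to geometric skews at every level of correlation

We first determine how much the norm ratios can reveal. Full statements and proofs of all results are in Appendix A.

**Theorem 1 (informal).** *For every dataset with $\tilde\kappa\le1/2$,*
$$\frac{1-2\tilde\kappa}{1+\beta}\ \le\ \hat u\ \le\ U(\kappa,\beta),$$
*for an explicit function $U$. Both bounds are optimal. When $\tilde\kappa\ge1/2$, there is no positive lower bound in terms of $\tilde\kappa$ and $\beta$.*

To treat moderate correlations, we must therefore use more than these ratios. We use the independence of the spurious feature from the difficulty of an example.

**Theorem 2 (informal).** *For Gaussian tasks with $\gamma=1$ and any $p\in(1/2,1)$, with probability tending to one,*
$$\hat u\ \ge\ \frac{\sqrt p-\sqrt q}{\sqrt p+\sqrt q}-o(1),\qquad \kappa\le\tilde\kappa\le q^{1/3}+o(1).$$
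*One sequence of covariances attains both bounds for every $p$. For $p$ near $1/2$, we also have $\hat u=O(2p-1)$.*

For intuition, suppose that a group must be given margin $m$. The number of its examples that fall short grows at most linearly in $m$, and repairing one costs about $m^2$ in squared norm. The total cost thus behaves at worst like $p(1-u)^3+q(1+u)^3$, which is minimized when $(1+u)/(1-u)=\sqrt{p/q}$. Lemma 1 replaces this heuristic with an exact inequality.

The table compares the limiting lower bounds on $\hat u$ in the extremal task, where $\tilde\kappa\to q^{1/3}$ and $\beta\to0$.

| $p$ | 0.6 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| Nagarajan et al., as stated | 0 | 0 | 0 | 0.07 |
| Best possible from $\tilde\kappa$ (Theorem 1) | 0 | 0 | 0.07 | 0.57 |
| Theorem 2, equal to the true limit | 0.10 | 0.33 | 0.50 | 0.82 |

**Broader implications.** No fixed level of correlation is ignored in these tasks, and near $p=1/2$ the spurious weight has order exactly $2p-1$. For $p>0.9$, flipping the spurious feature misclassifies every majority support vector. Also, $S_{\min}$ is a random $q$-fraction of the data. The bound on $\kappa$ therefore proves the "increasing norms" observation for these tasks.

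## 5 Failure due to statistical skews on arbitrary datasets

We now consider gradient flow on the exponential loss, started at zero and with no bias, as in Nagarajan et al. Put $z_i=y_ix_i$, and assume that these vectors lie in an open halfspace through the origin.

Among probability vectors $\pi$ minimizing $\|\sum_i\pi_iz_i\|$, let $\pi^*$ be the one of largest entropy. It is a normalized dual solution of the max-margin problem *without* the spurious feature. Define the weighted correlation $P=\sum_{i:a_i=1}\pi_i^*$.

**Theorem 3 (informal).** *On every such dataset with $P>1/2$,*
$$\liminf_{t\to\infty}Bw_{\rm sp}(t)\ \ge\ \tfrac12\ln\frac P{1-P}.$$
*If both groups have the same empirical invariant features, then $P$ is the majority fraction and the limit equals this bound.*

The weights $\pi^*$ do not depend on the spurious feature. Under independent sampling, $P$ is therefore close to $p$ whenever they are spread over many examples. Since $\|w(t)\|=O(\ln t)$, the ratio of the spurious output to the invariant output is $\Omega\big(\ln\frac P{1-P}/\ln t\big)$. This matches the order of the earlier upper bound.

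## 6 Conclusions and future work

In Gaussian tasks, the geometric failure follows from the correlation alone, at a strength given by a sharp square-root law. The deterministic geometric bound and the statistical bound also have optimal forms.

Like the theorems they improve, our results concern the weights of linear classifiers. Theorem 2 is asymptotic and needs Gaussian variation around the signal. It does not cover data with a fixed gap at the boundary, where the spurious weight can vanish. Extending it to random features, perhaps through the universality results of Montanari et al. (2023), is a natural next step.

## A Proofs

### A.1 Proof of Theorem 1 on optimal bounds from norm ratios

Let $U(\kappa,\beta)$ be the largest $u\in[0,1/(2\sqrt\beta)]$ such that
$$\max\{1-u,\ \kappa(1+u)\}\le\tfrac12+\sqrt{\tfrac14-\beta u^2}.$$

**Theorem 4 (full form of Theorem 1).**

(a) *Every dataset with $\tilde\kappa\le1/2$ has $\hat u\ge(1-2\tilde\kappa)/(1+\beta)$.*

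(b) *Every dataset has $\hat u\le U(\kappa,\beta)$.*

(c) *Let $k\in(0,1)$ and $\beta_0>0$. There are datasets with $(\tilde\kappa,\beta)\to(k,\beta_0)$ and $\hat u\to(1-2k)_+/(1+\beta_0)$. There are also datasets with $(\kappa,\beta)\to(k,\beta_0)$ and $\hat u\to U(k,\beta_0)$.*

**Remark 1.** Theorem 3 of Nagarajan et al. states the lower bound $1-\sqrt{4\tilde\kappa+\beta}$ under an additional condition, and its proof gives $1-\sqrt{4\tilde\kappa^2+\beta}$. Part (a) dominates both, because $2\tilde\kappa+\beta\le\sqrt{1+\beta}\sqrt{4\tilde\kappa^2+\beta}$.

Their upper bound is $\min\{1/\kappa-1,\beta^{-1/2}\}$, while $U\le\min\{1/\kappa-1,\frac12\beta^{-1/2}\}$. Under their condition $\|v(S_{\min})\|\le\|v(S_{\rm maj})\|$, exchanging the groups in (b) also gives $|\hat u|\le U(\kappa,\beta)$.

*Proof.* Put $g=G/G(0)$. Then $g$ is convex, $g(0)=1$, $g(1)=2\tilde\kappa$, and $\hat u$ minimizes $g(u)^2+\beta u^2$. Rescaling feasible classifiers gives
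$$g(u)\ge\max\{1-u,\kappa(1+u)\}\qquad(u\ge0).\tag2$$
Write $\hat g=g(\hat u)$.

**Proof of lower bound.** Since $g(1)\le g(0)$, convexity gives $g\ge1$ on $(-\infty,0]$, so $\hat u\ge0$. Suppose that $\hat u<(1-2\tilde\kappa)/(1+\beta)$. Then $\hat g\ge1-\hat u>2\tilde\kappa$. The right derivative satisfies $g'_+(\hat u)\le(2\tilde\kappa-\hat g)/(1-\hat u)$. Optimality now gives the contradiction
$$0\le\hat g\,g'_+(\hat u)+\beta\hat u\le-(1-\hat u-2\tilde\kappa)+\beta\hat u<0.$$

**Proof of upper bound.** We may assume $\hat u>0$. Convexity gives $g'_-(\hat u)\ge(\hat g-1)/\hat u$, and optimality gives $\hat g\,g'_-(\hat u)+\beta\hat u\le0$. Hence $\beta\hat u^2\le\hat g(1-\hat g)$. It follows that $\beta\hat u^2\le\frac14$ and $\hat g\le\frac12+\sqrt{\frac14-\beta\hat u^2}$. Now apply (2).

**Proof of optimality.** Set $B=\beta_0^{-1/2}$. For each pair $(z,a)$ below, include the examples $(x,y)=(z,1)$ and $(-z,-1)$ in group $a$:
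$$\big((1,0),+1\big),\quad\Big(\tfrac{(1,L)}{2A},+1\Big),\quad\Big(\tfrac{(1,-L)}{2M},-1\Big),\quad\big((1/k,0),-1\big).$$
By symmetry we may take $b=0$. Let $l(u)=A(1-u)+M(1+u)$ and
$$G_\infty(u)=\max\{0,\ 1-u,\ l(u),\ k(1+u)\}.$$
The middle two constraints imply $v_1\ge l(u)$, so $G\ge G_\infty$. The vector $\big(G_\infty(u),[A(1-u)-M(1+u)]/L\big)$ is feasible, so $G\to G_\infty$ as $L\to\infty$. By convexity, $\hat u$ tends to the minimizer of $G_\infty^2+\beta_0u^2$. Our choices will have $A+M\le1$, so $G(0)\to1$ and $\beta\to\beta_0$.

For the first claim, omit the fourth pair and the term $k(1+u)$. Put
$$u_0=\frac{(1-2k)_+}{1+\beta_0},\qquad M=k,\qquad A=1-k\,\frac{1+u_0}{1-u_0}>0.$$
Then $\tilde\kappa\to k$. If $k<1/2$, we have $G_\infty(u_0)=l(u_0)=1-u_0$ and $l(u_0)l'+\beta_0u_0=0$. Thus $u_0$ minimizes $l_+^2+\beta_0u^2$, and hence also $G_\infty^2+\beta_0u^2$. If $k\ge1/2$, then $G_\infty\ge1$ everywhere and the minimizer is $0$.

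For the second claim, let $u_0=U(k,\beta_0)>0$ and $g_0=\frac12+\sqrt{\frac14-\beta_0u_0^2}$. Choose $A+M=1$ and $A-M=(1-g_0)/u_0\in(0,1]$, omitting the middle pairs if $M=0$. Then $\kappa\to k$ and $G_\infty(u_0)=l(u_0)=g_0$. Again $l(u_0)l'+\beta_0u_0=0$, so $u_0$ is the minimizer. ∎

### A.2 Proof of Theorem 2 on the square-root law

Define
$$N(u)=\big[p(1-u)^{\gamma+2}+q(1+u)^{\gamma+2}\big]^{1/(\gamma+2)},\qquad u_*=\frac{p^{1/(\gamma+1)}-q^{1/(\gamma+1)}}{p^{1/(\gamma+1)}+q^{1/(\gamma+1)}}.$$
Differentiation shows that $u_*$ is the unique minimizer of $N$ on $[0,1]$. We write $o_P(1)$ for a term tending to zero in probability as $n\to\infty$.

**Theorem 5 (full form of Theorem 2).** *Assume Constraints 1–3.*

(a) *For fixed $0\le u<u'\le1$, we have $G(u')/G(u)\le N(u')/N(u)+o_P(1)$. In particular, $\kappa\le\tilde\kappa\le q^{1/(\gamma+2)}+o_P(1)$.*

(b) *If Constraint 4 also holds, then $\hat u\ge u_*-o_P(1)$.*

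(c) *There is a constant $C_1$, depending only on $C_0$ and the law of $T$, such that $\Pr[\hat u\le C_1(2p-1)]\to1$ whenever $C_1(2p-1)\le1$.*

(d) *Take $d=n^2+1$, $\mu=\theta=e_1$, $\Sigma=\operatorname{diag}(0,n^{-2},\dots,n^{-2})$ and $B=1$. For every $T$ satisfying Constraint 2, all four constraints hold, and $\hat u\to u_*$ and $\tilde\kappa\to q^{1/(\gamma+2)}$ in probability.*

We introduce a deterministic counterpart $\Gamma$ of $G$, prove an exact form of (a) for it, and then show that $G/\Gamma\to1$. Positive constants $c,C$ may change from line to line. They depend only on $C_0$, the law of $T$, and a lower bound on $q$.

**The deterministic problem.** Fix $u\in[0,1]$, and let $Z$ be an independent standard normal variable. For $s,b\in\mathbb R$ and $\sigma\ge0$, put
$$X(s,\sigma,b)=1-ua-yb-sT+\sigma Z,\qquad H_u(s,\sigma)=\mathbb EX(s,\sigma,0)_+^2.$$
The function $H_u$ is nonincreasing in $s$. By Jensen's inequality it is nondecreasing in $\sigma$, and $\mathbb EX(s,\sigma,b)_+^2\ge H_u(s,\sigma)$.

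Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. For a nonempty compact convex $K\subset\mathbb R^d$, define
$$r(K)=\max_K\|v\|,\quad s(K)=\min_K\langle v,\mu\rangle,\quad\sigma(K)=\max_K\|v\|_\Sigma,\quad W(K)=\mathbb E\max_K\langle\xi,v\rangle,$$
and let $H_u(K)=H_u(s(K),\sigma(K))$. Note that $|s(K)|,\sigma(K)\le C_0r(K)$. Call $K$ *$u$-admissible* if $nH_u(K)\le W(K)^2$. Let $\Gamma(u)$ be the infimum of $r(K)$ over such sets.

**Lemma 1 (Comparison of margins).** *For $0\le u<u'\le1$, we have $\Gamma(u')\le\Gamma(u)N(u')/N(u)$.*

*Proof.* Fix $s,\sigma$ and let
$$Q(m)=\mathbb E(m-sT+\sigma Z)_+^2.\tag3$$
For $\lambda\ge1$, the density of $T/\lambda$ is $\lambda^\gamma t^{\gamma-1}\varphi(\lambda t)$, which is at most $\lambda^\gamma$ times that of $T$. Using Jensen's inequality and then this fact,
$$Q'(\lambda m)=2\lambda\,\mathbb E\Big(m-\frac{sT}\lambda+\frac{\sigma Z}\lambda\Big)_+\le2\lambda\,\mathbb E\Big(m-\frac{sT}\lambda+\sigma Z\Big)_+\le\lambda^{\gamma+1}Q'(m).$$
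Therefore $\chi(x)=Q(x^{1/(\gamma+2)})$ is concave on $[0,\infty)$.

Let $\nu=N(u')/N(u)$, $Y=(1-ua)^{\gamma+2}$ and $Y'=((1-u'a)/\nu)^{\gamma+2}$. These variables have equal means, and each takes its lower value when $a=1$. The ratio of the lower to the upper value is smaller for $Y'$, so the two values of $Y'$ enclose those of $Y$. Between the values of $Y'$, the function $\chi$ lies above its chord. Hence $\mathbb E\chi(Y')\le\mathbb E\chi(Y)$, that is,
$$H_{u'}(\nu s,\nu\sigma)\le\nu^2H_u(s,\sigma).$$
So $\nu K$ is $u'$-admissible whenever $K$ is $u$-admissible. ∎

For given $s,\sigma,b$, define the scales
$$\omega=1+|b|+\sigma+\max\{-s,0\},\qquad\ell=\omega/\max\{\omega,s\}.$$
Fix $\delta\in(0,1/2]$ with $\varphi(\delta)>0$.

**Lemma 2 (Moments).** *For $j\in\{1,2,4\}$, we have $\mathbb E(X+3)_+^j\le C\omega^j\ell^\gamma$. The event*
$$E=\{a=-1,\ yb\le0,\ Z\ge1,\ \delta\ell/2\le T\le\delta\ell\}$$
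*has probability at least $c\ell^\gamma$, and $X\ge c\omega$ on $E$. In particular, $c\omega^2\ell^\gamma\le\mathbb EX_+^2\le C\omega^2\ell^\gamma$.*

*Proof.* If $\ell=1$, then $X+3\le\omega(5+|Z|+T)$. If $\ell<1$, then $X+3\le\omega(5+|Z|-T/\ell)$. In the latter case, condition on $Z$ and use $\Pr[T\le t]\le Ct^\gamma$. This proves the upper bounds.

The probability bound follows from $\varphi\ge\varphi(\delta)$ on $(0,\delta]$. On $E$ we have $X\ge1+|b|+\sigma-sT$. If $s\le0$, then $\ell=1$ and this is at least $\delta\omega/2$. If $s>0$, then $sT\le\delta\omega$ and it is at least $\omega/2$. ∎

**Lemma 3 (A little more norm gives slack).** *Let $0<\epsilon\le1/2$, $X=X(s(K),\sigma(K),0)$ and $X^\circ=X-\epsilon(1-ua+r(K)T)$. Then $\mathbb E(X^\circ)_+^2\le(1-c\epsilon)H_u(K)$. Consequently, the set $K^\epsilon=(K+\epsilon r(K)\theta)/(1-\epsilon)$ satisfies*
$$r(K^\epsilon)\le(1+C\epsilon)r(K),\qquad W(K^\epsilon)=\frac{W(K)}{1-\epsilon},\qquad H_u(K^\epsilon)\le\frac{(1-c\epsilon)H_u(K)}{(1-\epsilon)^2}.$$

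*Proof.* Write $r=r(K)$ and $\Delta=X-X^\circ\ge0$. We have $1+r\ell\ge c\omega$. If $\ell=1$, this follows from $\omega\le1+2C_0r$. Otherwise it follows from $\omega=s\ell\le C_0r\ell$.

Thus $\Delta\ge c\epsilon\omega$ on $E$, and there
$$X_+^2-(X-\Delta)_+^2\ge X\min\{X,\Delta\}\ge c\epsilon\omega^2.$$
Lemma 2 gives the first claim. Translation by $\epsilon r\theta$ adds $\epsilon r$ to $s(K)$ and preserves $\sigma(K)$ and $W(K)$. The variable associated with $K^\epsilon$ is therefore $X^\circ/(1-\epsilon)$, which gives the rest. ∎

**Lemma 4 (Size of $\Gamma$).** *For large $n$, we have $0<\Gamma(u)\le CR$. Under Constraint 4, $B\Gamma(u)\to\infty$.*

*Proof.* In an eigenbasis of $\Sigma$, let $K_0$ be the box
$$|v_j|\le\min\{1,R^2\lambda_j\}/\sqrt{\lambda_jD},$$
with $v_j=0$ when $\lambda_j=0$. Then $r(K_0)\le R$, $\sigma(K_0)\le1$ and $W(K_0)^2=2D/\pi$. For $A>0$, the translate $K=K_0+(C_0+A)R\theta$ has $s(K)\ge AR$. Lemma 2 gives $nH_u(K)\le CA^{-\gamma}\ln^2n$. So $K$ is admissible for a large constant $A$, and $\Gamma\le CR$.

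Every $K$ has $W(K)^2\le r(K)^2\operatorname{tr}\Sigma$ and, by Lemma 2, $H_u(K)\ge c(1+r(K))^{-\gamma}$. Hence $\Gamma^2(1+\Gamma)^\gamma\ge cn/\operatorname{tr}\Sigma>0$. Under Constraint 4, if $B\Gamma$ were bounded along a subsequence, then $\Gamma$ would be too. Then $nB^2/\operatorname{tr}\Sigma$ would be bounded along it, a contradiction. ∎

Whenever $s\le CR$, the definition of $\ell$ and Lemma 2 give, for large $n$,
$$n\ell^\gamma\ge c\ln^2n,\qquad nH_u(s,\sigma)\ge c(1+\sigma)^2\ln^2n.\tag4$$

**Lemma 5 (Transfer to the sample).** *For each fixed $u\in[0,1]$, $G(u)/\Gamma(u)\to1$ in probability.*

*Proof.* We use two published results.

*Gaussian min-max theorem* (Thrampoulidis et al., 2015). Let $\mathbf A,\mathbf Z,\mathbf g$ have independent standard normal entries, and let $\psi$ be continuous. With $w$ and $\alpha$ ranging over compact sets, put
$$\Phi=\min_w\max_\alpha\ [\alpha^\top\mathbf Aw+\psi(w,\alpha)],\qquad\phi=\min_w\max_\alpha\ [\|w\|\langle\mathbf Z,\alpha\rangle+\|\alpha\|\langle\mathbf g,w\rangle+\psi(w,\alpha)].$$
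Then $\Pr[\Phi<z]\le2\Pr[\phi\le z]$ for every $z$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr[\Phi>z]\le2\Pr[\phi\ge z]$.

*Relative VC inequality* (Boucheron et al., 2005, Theorem 5.1). For $n$ i.i.d. points in $\mathbb R^4$ with empirical law $\Pr_n$, with probability at least $1-1/n$, every halfspace $F$ satisfies $\Pr[F]-\Pr_n[F]\le C\sqrt{\Pr[F]\ln n/n}$.

Let $\mathcal K$ be a compact convex set of pairs $(v,b)$, and let $\alpha$ range over probability vectors. Define
$$\Phi(\mathcal K)=\min_{\mathcal K}\max_\alpha\sum_i\alpha_i\big[1-ua_i-y_i(\langle v,x_i\rangle+b)\big],$$
$$\phi(\mathcal K)=\min_{\mathcal K}\max_\alpha\ \big[\langle\alpha,\mathbf X(v,b)\rangle-\|\alpha\|\langle\xi,v\rangle\big].$$
Here $\mathbf X_i(v,b)=1-ua_i-y_ib-\langle v,\mu\rangle T_i+\|v\|_\Sigma Z_i$, and $\xi\sim\mathcal N(0,\Sigma)$ is independent of everything else. The set $\mathcal K$ contains a pair feasible for $G(u)$ exactly when $\Phi(\mathcal K)\le0$.

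Given all $(y_i,a_i,T_i)$, the vectors $-y_i\xi_i$ are i.i.d. $\mathcal N(0,\Sigma)$. Apply the min-max theorem conditionally, with the invertible substitution $w=((\Sigma^{1/2}+\eta I)v,\eta b)$, and let $\eta\downarrow0$. Both values converge by compactness, and the inequalities pass to the limit by Fatou's lemma. Letting also $z\downarrow0$ in the first one gives
$$\Pr[\Phi\le0]\le2\Pr[\phi\le0],\qquad\Pr[\Phi>0]\le2\Pr[\phi\ge0].\tag5$$
The inner maximum in $\phi$ is negative if $\|\mathbf X_+\|<\langle\xi,v\rangle$. It is positive if $\|\mathbf X_+\|>\max\{0,\langle\xi,v\rangle\}$, as one sees by taking $\alpha\propto\mathbf X_+$.

Fix $\epsilon\in(0,1/2]$. All vectors $v$ below have norm at most $CR$, so (4) applies.

**Upper bound on $G$.** Take an admissible $K$ with $r(K)\le(1+\epsilon)\Gamma(u)$. Lemma 3 gives $nH_u(K^\epsilon)\le(1-c\epsilon)W(K^\epsilon)^2$. Let $v$ maximize $\langle\xi,\cdot\rangle$ over $K^\epsilon$.

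The maximum is a $\sigma(K^\epsilon)$-Lipschitz function of a standard Gaussian vector, and $\sigma(K^\epsilon)=o(W(K^\epsilon))$ by (4). Gaussian concentration gives $\langle\xi,v\rangle=(1+o_P(1))W(K^\epsilon)$.

Conditionally on $\xi$, Lemma 2 bounds the variance of $\|\mathbf X(v,0)_+\|^2$ by $C/(n\ell^\gamma)=o(1)$ times its squared mean. That mean is at most $nH_u(K^\epsilon)$. Hence $\phi(K^\epsilon\times\{0\})<0$ with probability tending to one. By (5), $G(u)\le(1+C\epsilon)\Gamma(u)$ with probability tending to one.

**Lower bound on $G$.** Put $r=(1-\epsilon)\Gamma(u)$. We first show that on the VC event, uniformly over $\|v\|\le r$ and $b\in\mathbb R$,
$$\|\mathbf X(v,b)_+\|^2\ge(1-o(1))\,nH_u(\langle v,\mu\rangle,\|v\|_\Sigma).\tag6$$
Let $X=X(\langle v,\mu\rangle,\|v\|_\Sigma,b)$ and $J=(\ln n)^{1/4}$. The events $\{X>x\}$ are halfspaces in $(a,y,T,Z)$. Use $\mathbb EX_+^2=\int_0^\infty2x\Pr[X>x]\,dx$ and its empirical version, and split the integral at $J\omega$. On $[0,J\omega]$, apply the VC inequality together with $x\sqrt{\Pr[X>x]}\le(\mathbb EX_+^2)^{1/2}$. This gives
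$$\mathbb EX_+^2-\tfrac1n\|\mathbf X_+\|^2\le CJ\omega\sqrt{\frac{\ln n}n\,\mathbb EX_+^2}+\frac{\mathbb EX_+^4}{J^2\omega^2}\le C\Big(\frac J{\sqrt{\ln n}}+\frac1{J^2}\Big)\mathbb EX_+^2.$$
The last step uses Lemma 2 and (4). Since $\mathbb EX_+^2\ge H_u(\langle v,\mu\rangle,\|v\|_\Sigma)$, (6) follows.

Next, assign to each $v$ with $\|v\|\le r$ the set
$$K_v=\big\{v':\ \|v'\|\le r,\ \ \langle v',\mu\rangle\ge\lfloor n\langle v,\mu\rangle\rfloor/n,\ \ \|v'\|_\Sigma\le\lceil n\|v\|_\Sigma\rceil/n\big\}.$$
There are only polynomially many such sets. By Gaussian concentration and a union bound, with probability tending to one, all $v$ satisfy
$$\langle\xi,v\rangle\le W(K_v)+C\sigma(K_v)\sqrt{\ln n}.$$
If $\epsilon'$ is a small constant multiple of $\epsilon$, then $r(K_v^{\epsilon'})<\Gamma(u)$, so $K_v^{\epsilon'}$ is not admissible. Lemma 3 then gives $W(K_v)^2\le(1-c\epsilon)nH_u(K_v)$. Together with (4), this yields
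$$\langle\xi,v\rangle\le\big(\sqrt{1-c\epsilon}+o(1)\big)\sqrt{nH_u(K_v)}.\tag7$$

The parameters $s(K_v),\sigma(K_v)$ are within $1/n$ of $\langle v,\mu\rangle,\|v\|_\Sigma$. The function $\sqrt{H_u}$ is $C$-Lipschitz by the triangle inequality in $L^2$. By (4), the values of $H_u$ in (6) and (7) therefore have ratio $1+o(1)$, uniformly in $v$.

So on one event of probability $1-o(1)$, we have $\phi(\{\|v\|\le r,\ |b|\le b_0\})>0$ for every $b_0$. Apply (5) and let $b_0\to\infty$ to obtain $\Pr[G(u)\le r]\to0$. ∎

*Proof of Theorem 5.*

**Proof of (a).** Combine Lemmas 1 and 5. For the last claim, use $\tilde\kappa=G(1)/(2G(0))$, $N(0)=1$ and $N(1)=2q^{1/(\gamma+2)}$.

**Proof of (b).** Fix $0\le u<u_*$, so that $N(u_*)<N(u)$. By Lemmas 4 and 5, $BG(u)\to\infty$ in probability. Part (a) then gives, with probability tending to one,
$$G(u_*)^2+\frac{u_*^2}{B^2}\le\Big(\frac{N(u_*)^2}{N(u)^2}+o_P(1)\Big)G(u)^2<G(u)^2.$$
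The convex objective in (1) is thus smaller at $u_*$ than at $u$, which forces $\hat u>u$.

**Proof of (c).** We will take $C_1\ge2$. Then $q\ge1/4$, so the constants do not depend on $p$. Let $K$ be $u$-admissible with $r(K)\le\frac54\Gamma(u)$, and use its scales $\omega,\ell$ with $b=0$.

We first show that $\omega\le C$. Take $\epsilon=1/(2C_0)$ and $K'=(K+\epsilon r(K)\theta)/2$. Then $r(K')\le\frac34r(K)<\Gamma(u)$, so $K'$ is not admissible. As $W(K')=W(K)/2$, this implies $4H_u(K')>H_u(K)$. The variable $X'$ associated with $K'$ satisfies $2X'=X^\circ+(1+\epsilon)(1-ua)\le X^\circ+3$. Lemmas 2 and 3 give
$$H_u(K)<\mathbb E(X^\circ)_+^2+6\,\mathbb E(X+3)_+\le H_u(K)-c\omega^2\ell^\gamma+C\omega\ell^\gamma,$$
so $\omega\le C$.

Take $Q$ from (3) at $s=s(K)$ and $\sigma=\sigma(K)$. Lemma 2 now gives $Q'\le C\ell^\gamma$ on $[0,2]$. Applied with $u=0$, it also gives $\Pr[1-sT+\sigma Z>0]\ge c\ell^\gamma$. The pointwise inequalities
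$$(x-u)_+^2\ge x_+^2-2ux_+,\qquad(x+u)_+^2\ge x_+^2+2ux_++u^2\mathbf 1_{x>0}$$
then yield
$$H_u(K)=pQ(1-u)+qQ(1+u)\ge Q(1)+\big[cu^2-C(2p-1)u\big]\ell^\gamma.$$
Set $u=C_1(2p-1)$ with $C_1$ large. The right side is then at least $Q(1+\eta)$, where $\eta\in(0,1]$ is a small constant multiple of $u^2$.

Since $H_0(K/(1+\eta))=Q(1+\eta)/(1+\eta)^2$, the set $K/(1+\eta)$ is $0$-admissible. Hence $\Gamma(u)\ge(1+\eta)\Gamma(0)$. By Lemma 5, $G(u)>G(0)$ with probability tending to one. Convexity in (1) then gives $\hat u<u$.

**Proof of (d).** The constraints hold because $\operatorname{tr}\Sigma=1$ and $D=\min\{n^2,R^2\}$. As $s\to\infty$ and $\sigma\to0$, dominated convergence gives
$$s^\gamma H_u(s,\sigma)=\int_0^\infty\mathbb E(1-ua-x+\sigma Z)_+^2\,x^{\gamma-1}\varphi(x/s)\,dx\ \longrightarrow\ kN(u)^{\gamma+2},\tag8$$
where $k=\varphi(0+)\int_0^1(1-x)^2x^{\gamma-1}dx>0$. Let
$$F_n(u)=\min_{s>0}\big[s^2+nkN(u)^{\gamma+2}s^{-\gamma}\big].$$
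Rescaling $s$ shows that $F_n(u)=N(u)^2F_n(0)$, which has order $n^{2/(\gamma+2)}$. We claim that $\Gamma(u)^2/F_n(u)\to1$.

An admissible $K$ has $W(K)^2\le r(K)^2-s(K)_+^2$. Therefore
$$\Gamma(u)^2\ge\inf_{s\ge0}\big[s^2+nH_u(s,0)\big].$$
On any bounded range of $s$, the bracket is at least a constant times $n$, which exceeds $F_n(u)$ for large $n$. For large $s$, (8) applies. So $\Gamma(u)^2\ge(1-o(1))F_n(u)$.

Conversely, let $s_n$ attain $F_n(u)$, and put $\varrho^2=(1+\epsilon)nkN(u)^{\gamma+2}s_n^{-\gamma}$. Let $K$ be $\{s_n\}$ times the ball of radius $\varrho$ in the remaining coordinates. Then $s_n\to\infty$, $\sigma(K)=\varrho/n\to0$ and $W(K)=(1-o(1))\varrho$. By (8), $K$ is admissible for large $n$. Also $r(K)^2\le(1+\epsilon)F_n(u)$, which proves the claim.

Lemma 5 now gives $[G(u)^2+u^2]/F_n(0)\to N(u)^2$ in probability for each $u\in[0,1]$. Taking $u=0$ and $u=1$ gives the limit of $\tilde\kappa$. Comparing the convex objective at $u_*$ and $u_*\pm\epsilon$ gives $\hat u\to u_*$. ∎

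### A.3 Proof of Theorem 3 on statistical skews

**Theorem 6 (full form of Theorem 3).** *In the setting of Section 5, put $\bar z_i=(z_i,Ba_i)$ and $L(w)=\frac1n\sum_ie^{-\langle w,\bar z_i\rangle}$. Let $\dot w=-\nabla L(w)$ with $w(0)=0$, and write $u(t)=Bw_{\rm sp}(t)$. Then $\|w(t)\|=O(\ln t)$, and the following hold.*

(a) *If $P>1/2$, then $\liminf_{t\to\infty}u(t)\ge\frac12\ln\frac P{1-P}$, read as $+\infty$ when $P=1$.*

(b) *Suppose that the $z_i$ have the same empirical distribution in both groups, and that the majority fraction is $\hat p\in(1/2,1)$. Then $P=\hat p$ and $u(t)\to\frac12\ln\frac{\hat p}{1-\hat p}$.*

(c) *Suppose that, given $z_1,\dots,z_n$, the $a_i$ are independent with $\Pr[a_i=1]\ge p$. Then for $\epsilon>0$, conditionally on the $z_i$, we have $\Pr[P\le p-\epsilon]\le\exp(-2\epsilon^2/\|\pi^*\|_2^2)$.*

*Proof.* **Convergence of the dual mean.** Let $\pi_i(t)=e^{-\langle w,\bar z_i\rangle}/(nL)$ and $m=\sum_i\pi_i\bar z_i$. Let $\hat m=(\hat m_{\rm inv},B\hat\rho)$ be the least-norm point of the convex hull of the $\bar z_i$. It is nonzero by separability.

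We have $\frac d{dt}(1/L)=\|m\|^2$, which is bounded above and away from zero. So the clock $\tau=\int_0^tL$ has order $\ln t$. In this clock, $dw/d\tau=m=-\nabla\ln L$, and in particular $\|w\|=O(\ln t)$. Since $\ln L$ is convex, $\|m\|$ is nonincreasing. Moreover,
$$-\int_0^\tau\|m\|^2=\ln L(w)\ge-\langle w,\hat m\rangle-\ln n.$$
It follows that
$$\tfrac12\int_0^\tau\big(\|m\|^2-\|\hat m\|^2\big)\le\int_0^\tau\langle m,m-\hat m\rangle\le\ln n.$$
Hence $\|m\|\to\|\hat m\|$, and so $m\to\hat m$.

**Proof of (a).** Put $m^*=\sum_i\pi_i^*z_i$ and $\rho^*=2P-1>0$. The optimality conditions for the two least-norm points give
$$\langle\hat m,(m^*,B\rho^*)-\hat m\rangle\ge0,\qquad\langle m^*,\hat m_{\rm inv}-m^*\rangle\ge0.$$
Adding them yields $B^2\hat\rho(\rho^*-\hat\rho)\ge\|\hat m_{\rm inv}-m^*\|^2$, so $\hat\rho\ge0$. If $\hat\rho>0$, then $du/d\tau\to B^2\hat\rho$ and $u\to\infty$.

Suppose that $\hat\rho=0$, so that $\hat m_{\rm inv}=m^*$. Choose times tending to infinity along which $u$ tends to its lower limit and $\pi$ converges to some $\bar\pi$. Then $\sum_i\bar\pi_iz_i=m^*$ and $\sum_i\bar\pi_ia_i=0$. Since $\ln\pi_i=-\langle w_{\rm inv},z_i\rangle-ua_i-\ln(nL)$, we have at all times
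$$\rho^*u=\sum_i(\bar\pi_i-\pi_i^*)\ln\pi_i.$$
Write $\operatorname{Ent}$ for entropy. Lower semicontinuity of relative entropy gives
$$\rho^*\liminf u\ge\operatorname{Ent}(\pi^*)-\operatorname{Ent}(\bar\pi)+\operatorname{KL}(\pi^*\|\bar\pi).$$
The vector $\pi^*$ maximizes entropy on a convex set containing $\bar\pi$. In this situation, the Pythagorean inequality (Csiszár, 1975) states that $\operatorname{Ent}(\pi^*)-\operatorname{Ent}(\bar\pi)\ge\operatorname{KL}(\bar\pi\|\pi^*)$.

Merging the indices within each group can only decrease the two divergences. The majority has mass $P$ under $\pi^*$ and mass $1/2$ under $\bar\pi$. Hence
$$(2P-1)\liminf u\ge\Big(P-\frac12\Big)\ln\frac P{1-P},$$
which proves (a).

**Proof of (b).** By uniqueness, $\pi^*$ gives equal weight to equal vectors $z_i$. Each distinct vector has majority fraction $\hat p$, so $P=\hat p$. As Nagarajan et al. observed, the loss here is a positive function of $w_{\rm inv}$ times $\hat pe^{-u}+(1-\hat p)e^u$. So $u$ never exceeds $\frac12\ln\frac{\hat p}{1-\hat p}$. Part (a) supplies the matching lower bound.

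**Proof of (c).** The vector $\pi^*$ is determined by the $z_i$. Apply Hoeffding's inequality to $P=\sum_i\pi_i^*\mathbf 1_{a_i=1}$. ∎
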